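\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\obs}{\mbox{\sc obs}}
\newcommand{\pay}{\mbox{\sc pay}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{On the Communication Needed to Make\\ Games with Common Payoffs Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite game in which nature picks a world, each player makes a private
observation and takes one action, and everyone receives the same payoff in $[0,1]$.
Finding an optimal joint strategy is NP-hard. How many bits must the players be
allowed to exchange before a polynomial-time designer can come within $\eps$ of that
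optimum? For two players with fixed numbers $q_1,q_2\ge2$ of actions and fixed small
$\eps$, we show that the threshold is $\Theta(q_1q_2/\eps^2)$, however many worlds and
observations there are. Above it, a protocol with shared coins can be computed in
polynomial time; below it, the problem is NP-hard. If the benchmark is the best
$c$-bit protocol, for fixed $c$, the threshold is $\Theta(2^cq_1q_2/\eps^2)$.

Assuming $\mathrm{P}\ne\mathrm{NP}$, we also find where bounded communication stops
being enough. If the action sets may grow with the game, the players need almost as
many bits as it takes to reveal an observation. For a fixed number of players and a
fixed finite set of payoff tables closed under $F\mapsto1-F$, bounded communication
suffices for every $\eps$ exactly when every table is a sum of two-player terms.
\end{abstract}

\section{Introduction}

The designer of a distributed system has two resources to spend on coordination. She
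can compute beforehand, working out what each agent should do with each thing it might
observe. She can also let the agents talk once they have made their observations. When
the agents share a goal, talk raises no question of incentives, and it is natural to
ask at what rate the second resource can be traded for the first.

Take the example of Free Flight, in which pilots choose their own routes on the basis
of local information. Chu and Halpern (2001) model the pilots of one airline as players
in a game with common payoffs. They prove that optimizing a joint strategy is
NP-complete, even with two players who each move once. (Papadimitriou and Tsitsiklis
(1982) obtained a closely related result.) They end by asking whether we must therefore
give up on optimal play. Pilots have radios, though. Perhaps a short conversation,
designed quickly, can earn what the best silent strategy would have earned.

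For two players we determine the length of that conversation up to an absolute constant
factor. Suppose that payoffs lie in $[0,1]$, that the players have $q_1,q_2\ge2$
actions, and that we want to come within a small $\eps$ of the best protocol that uses
$c$ bits. The problem of Chu and Halpern is the case $c=0$. For fixed values of these
parameters, the task passes from NP-hard to solvable in polynomial time at
\[
\Theta\!\left(2^c\,q_1q_2/\eps^2\right)\ \mbox{bits}
\]
(Theorem~\ref{thm:main}). The numbers of worlds and observations do not appear. When
$c=0$ a single message, with shared coins, attains the upper bound. The lower bound
allows any number of rounds. Since $\log_2(q_1q_2)$ bits name a joint action, the
conversation must be exponentially longer than the decision it leads to.

Both restrictions, to few actions and to two players, matter. If the action sets are
part of the input and observations are $k$-bit strings, then $k$ bits let an efficient
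designer match the silent optimum. For every fixed $\eta>0$, however, it is NP-hard to
earn more than $\eta$ with $(1-\eta)k$ bits, even when silence can earn $1$
(Theorem~\ref{thm:actions}). With more players, fix a finite set of payoff tables that
is closed under $F\mapsto1-F$. If every table is a sum of two-player terms, a bounded
conversation suffices for each $\eps$. If some table is not, then for some $\eps>0$ the
problem stays NP-hard with any constant number of bits (Theorem~\ref{thm:players}).

The closest earlier work is that of Bedaywi, Emmons, Haghtalab, and Russell (2026), who
also let an efficient designer compete with a short protocol by talking longer. Using a
regularity-based coarsening, they show in their model that if constantly many bits
achieve a target utility, then a constant-length protocol that nearly achieves it can
be found in polynomial time. Some constant bound for $c=0$ can also be extracted from
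the approximate simulations of quantum correlations by Shi and Zhu (2008) and by
Degorre, Kaplan, Laplante, and Roland (2011). We do not claim as new either this
qualitative phenomenon or the appearance of an exponential in $c$. Our contribution is
the threshold, tight in all four parameters at once, together with the two theorems
that delimit it.

It is instructive to compare the threshold with a theorem of Regev and Toner (2009).
Their protocol implies that two bits suffice, for every $\eps$, if actions are binary
and the payoff in each world depends only on whether the two actions agree. Our lower
bound shows that general games with binary actions need order $1/\eps^2$ bits.

The proofs draw on several sources. The algorithm estimates inner products from random
signs, as do Kremer, Nisan, and Ron (1999). The reduction follows the long-code method
of Khot, Kindler, Mossel, and O'Donnell (2007). The idea of passing from a protocol
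without influential coordinates to a Gaussian problem is due to Canonne, Guruswami,
Meka, and Sudan (2017), who used it to prove an exponential cost for imperfectly shared
randomness. To get a tight bound we prove a matrix form of the Gaussian correlation
inequality of Chakrabarti and Regev (2012), by the stochastic method found in Lehec
(2013). We then build a game that applies this inequality to every joint action
separately. Theorem~\ref{thm:actions} adapts the fortification of Moshkovitz (2014).

Section~\ref{sec:prelim} gives the definitions and explains why talk should help.
Section~\ref{sec:threshold} states the main theorem and proves the upper bound, and
Section~\ref{sec:hard} proves the lower bound. Section~\ref{sec:many} treats many
actions and many players. Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:prelim}

We use the notation of Chu and Halpern. An $n$-player \emph{game with common payoffs}
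is a tuple $G=(W,A_1,\dots,A_n,O_1,\dots,O_n,\Pr,\obs,\pay)$, where
\begin{itemize}
\item $W$ is a finite set of worlds, with distribution $\Pr$;
\item $A_i$ and $O_i$ are the finite sets of actions and observations of player $i$;
\item $\obs(w,i)\in O_i$ is what player $i$ sees in world $w$; and
\item $\pay(w,\vec a)\in[0,1]$ is what every player gets from joint action $\vec a$ in $w$.
\end{itemize}
All numbers are rational and all tables are listed explicitly, so the size of $G$ is
polynomially related to that of its extensive form. We write $[k]=\{1,\dots,k\}$.

A \emph{protocol of length $C$} is a complete binary tree of depth $C$. Each internal
node belongs to a player, who announces a bit as a function of his observation. Everyone
hears the bit, and play moves to the corresponding child. At each leaf, each player
chooses an action as a function of his observation. Let $\val_C(G)$ be the highest
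expected payoff of a protocol of length $C$. Thus $\val_0(G)$ is the payoff of an
optimal joint strategy. A \emph{protocol with shared coins} is a distribution over
protocols. Its payoff is an average, so it cannot exceed $\val_C(G)$.

The lower bounds use just one property of protocols. The observation profiles that lead
to a given leaf form a product set, and so do those that lead to a given leaf and a
given joint action. For two players, such a set is called a \emph{rectangle}.

Why should a few bits help with an NP-hard problem? The expected payoff of two players
is bilinear in their strategies. If we replace the indicator of ``play $a$ on seeing
$x$'' by a vector, we get a semidefinite program, which we can solve. Its solution
prescribes a distribution on joint actions for each pair of observations. Silent players
cannot in general sample from that distribution. But its entries are inner products,
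and the cost of estimating an inner product by talking does not depend on the dimension.
We show that a careful version of this procedure is optimal up to a constant factor,
unless $\mathrm{P}=\mathrm{NP}$.

\section{The Threshold Result}
\label{sec:threshold}

Fix integers $C\ge c\ge0$ and $q_1,q_2\ge2$, and a rational $\eps>0$. We state the
designer's task as a decision problem.
\begin{quote}
TALK: Given a two-player game $G$ with $|A_1|=q_1$ and $|A_2|=q_2$, and a rational $r$,
answer yes if $\val_c(G)\ge r$, and answer no if $\val_C(G)<r-\eps$.
\end{quote}
Either answer is allowed in the remaining cases. A designer who can always write down a
protocol of length $C$ with payoff at least $\val_c(G)-\eps$ can solve TALK by evaluating
that protocol. (If she or her protocol uses coins, this gives a randomized algorithm.)

\begin{theorem}
\label{thm:main}
There are absolute constants $\gamma,\eps_0>0$ such that the following hold for all fixed
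$c\ge0$, $q_1,q_2\ge2$, and $0<\eps\le\eps_0$. Put $M=2^cq_1q_2$.
\begin{enumerate}
\item[(a)] If $C\ge900M/\eps^2$, then TALK can be solved in polynomial time. Moreover, a
protocol of length $C$ with shared coins and payoff at least $\val_c(G)-\eps$ can be
computed in polynomial time.
\item[(b)] If $c\le C\le\gamma M/\eps^2$, then TALK is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Since $c$ is fixed, we can try every way of assigning the internal nodes of the depth-$c$
tree to the players, and keep the best. Fix one, and extend the tree by two levels. Each
old leaf belongs to player 1 and has a child for each action in $A_1$. Each of these
children belongs to player 2 and has a child for each action in $A_2$. The new tree has
$M$ leaves, each labeled by a joint action, and level $j$ has $N_j\le2^{j-c-2}M$ nodes.

For each node $t$ and observations $x\in O_1$, $y\in O_2$, introduce vectors $u_{x,t}$ and
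$v_{y,t}$. Dropping $x$ and $y$ from the notation, put $p_t=\langle u_t,v_t\rangle$. For all
$x$ and $y$ we require:
\begin{enumerate}
\item[(i)] at the root, $|u_t|^2=|v_t|^2=p_t=1$;
\item[(ii)] $p_t\ge0$ at every node, and $p_t=\sum_sp_s$ at every internal node, where $s$
ranges over the children of $t$;
\item[(iii)] if $t$ belongs to player 1, then $\sum_s|u_s|^2=|u_t|^2$ and $v_s=v_t$ for each
child $s$, and symmetrically if $t$ belongs to player 2.
\end{enumerate}
For each $(x,y)$, the numbers $p_t$ form a distribution on each level, and hence give a
distribution on joint actions. We maximize the expected payoff under these distributions.
This is a semidefinite program.

A protocol of length $c$ gives a one-dimensional solution. Let $u_{x,t}$ be $1$ if player 1,
seeing $x$, moves toward $t$ at each of his nodes above $t$, and $0$ otherwise; define
$v_{y,t}$ likewise. So the best of our programs has value at least $\val_c(G)$.

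Now take any feasible solution. By (iii) and induction, $\sum_t|u_t|^2|v_t|^2=1$ on each
level. By Cauchy--Schwarz,
\begin{equation}
\label{eq:level}
\sum_{t\text{ on level }j}|u_t|\,|v_t|\le\sqrt{N_j}.
\end{equation}

The players walk down the tree together. Suppose they are at a node $t$ on level $j-1$ that
belongs to player 2; the other case is symmetric. They draw
$m_j=\lceil256\sqrt{N_jM}/\eps^2\rceil$ fresh shared standard Gaussian vectors $g_i$.
Player 1 sends the signs $\sigma_i$ of $\langle g_i,u_t\rangle$. For each child $s$, player 2
computes $Y_s=\sum_i\sigma_i\langle g_i,v_s\rangle$. He picks $s$ with probability $\kappa_s$
proportional to $Y_s^+=\max(Y_s,0)$, or uniformly if these all vanish, and announces it. At
a leaf, the players take the joint action written there.

For the analysis, let $Z_s=\sqrt{\pi/2}\,|u_t|\,Y_s/m_j$. Since $u_s=u_t$, the variable $Z_s$
has mean $p_s$ and variance at most $\pi|u_s|^2|v_s|^2/(2m_j)$. Also
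$Z_s^+=\kappa_s\sum_{s'}Z_{s'}^+$, so by (ii),
\[
\sum_s|p_t\kappa_s-p_s|\le\Bigl|p_t-\sum_sZ_s^+\Bigr|+\sum_s|Z_s^+-p_s|\le2\sum_s|Z_s-p_s|.
\]
Let $e_j$ be the $\ell_1$ distance between $p$ and the law of the walk on level $j$. A Markov
step does not increase $\ell_1$ distance. Taking expectations above, summing over $t$, and
using (\ref{eq:level}), we get $e_j\le e_{j-1}+\sqrt{2\pi N_j/m_j}$. Therefore
\[
e_{c+2}\le\frac{\sqrt{2\pi}}{16}\,\eps\sum_j(N_j/M)^{1/4}
\le\frac{\sqrt{2\pi}}{16\,(1-2^{-1/4})}\,\eps<\eps .
\]
Payoffs lie in $[0,1]$, so the protocol earns the objective value less at most $\eps/2$. It
sends $\sum_jm_j\le875M/\eps^2+c+2$ signs, and at most $\log_2M+2$ further bits. The total
is at most $900M/\eps^2$.

In polynomial time we can solve the program with additive error $\xi$ in the objective and
in each constraint. This perturbs the estimates above by at most $M^{O(1)}\sqrt\xi$, which we
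make smaller than $\eps/8$. To solve TALK, answer yes iff the computed value is at least
$r-\eps/8$.
\end{proof}

When $c=0$, constraint (i) makes all the root vectors equal. Player 1 can then sample his
action without help, and player 2 need not announce his. So one message is enough.

\section{The NP-Hardness Result}
\label{sec:hard}

We now prove Theorem~\ref{thm:main}(b). The idea is easiest to see when $c=0$ and each
player either passes or bids. Nature picks $\theta\in\{-1,0,1\}$ and shows each player a long
list of suggested actions. In matching positions of the two lists, both suggestions are
``bid'' with probability proportional to $\eps(1+\theta)$. If both players bid, they score
$-4$, $1$, or $-1/4$, according as $\theta$ is $-1$, $0$, or $1$. Otherwise they score $0$.

Players who know a pair of matching positions can follow the suggestions there. Their
expected score is positive, since $-4\cdot0+1\cdot1-\frac14\cdot2>0$. But we make it NP-hard
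to find matching positions. Players who cannot find them are, in effect, looking at
correlated Gaussians. For Gaussians, the probability of a rectangle that is not too small
is nearly log-convex in $\theta$, and so cannot be proportional to $0,1,2$.

We first prove the Gaussian statement, then transfer it to lists, and then construct the
suggestions for general $c$, $q_1$, and $q_2$.

Throughout, $\|\cdot\|$ is the operator norm of a matrix. Given functions $F_1$ and $F_2$, let
$\Gamma_K=\E[F_1(X)F_2(Y)]$, where $X$ and $Y$ are jointly Gaussian, each is a standard
Gaussian vector, and $\E[XY^{\top}]=K$.

\begin{lemma}
\label{lem:gauss}
If $F_1,F_2$ are Borel functions with values in $[0,1]$, $\|K\|\le1/2$, and
$\|\Delta\|\le1/4$, then
\[
\sqrt{\Gamma_{K+\Delta}\,\Gamma_{K-\Delta}}\ \ge\ \Gamma_K^{\,1+12\|\Delta\|^2}.
\]
\end{lemma}

\begin{proof}
We first show that if $\rho=\|\Delta\|\le1/2$, then
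\begin{equation}
\label{eq:zero}
\sqrt{\Gamma_\Delta\Gamma_{-\Delta}}\ge\Gamma_0^{\,1+3\rho^2}.
\end{equation}
By dominated convergence we may assume that $F_1$ and $F_2$ are bounded away from $0$. We use
the formula of Bou\'e and Dupuis (1998). If $B$ is a Brownian motion with nonsingular
covariance $\Sigma$ and $h$ is a bounded Borel function, then
\[
\log\E e^{h(B(1))}=\sup_w\E\Bigl[h\Bigl(B(1)+\int_0^1w\,dt\Bigr)
-\frac12\int_0^1w^{\top}\Sigma^{-1}w\,dt\Bigr],
\]
where $w$ ranges over square-integrable processes that are progressively measurable with
respect to $B$.

Apply this to $\log F_i$ and a standard Brownian motion $B_i$, for $i=1,2$, and let $w_i$ be a
nearly optimal process. It is a functional of $B_i$ alone. Put
\[
\mathcal E=\E\int_0^1\bigl(|w_1|^2+|w_2|^2\bigr)dt,\qquad
S=\sum_{i=1}^2\E\log F_i\Bigl(B_i(1)+\int_0^1w_i\,dt\Bigr)-\frac{\mathcal E}2 .
\]
Then $S$ can be made arbitrarily close to $\log\Gamma_0$. Since $\log F_i\le0$, we have
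$\mathcal E\le-2S$.

Now couple $B_1$ and $B_2$ into a Brownian motion with covariance $I\pm J$, where
$J=\left(\begin{smallmatrix}0&\Delta\\\Delta^{\top}&0\end{smallmatrix}\right)$, and write
$\E_\pm$ for expectation under this coupling. Neither $S$ nor $\mathcal E$ depends on the
coupling. We have
\[
(I\pm J)^{-1}=I\mp J+J^2(I\pm J)^{-1}\preceq(1+2\rho^2)I\mp J .
\]
Using the process $w=(w_1,w_2)$ in the formula therefore gives
\begin{equation}
\label{eq:pm}
\log\Gamma_{\pm\Delta}\ge S-\rho^2\mathcal E\pm\int_0^1\E_\pm\bigl[w_1^{\top}\Delta w_2\bigr]dt .
\end{equation}

Under either coupling, a functional of $B_1$ and a functional of $B_2$ have correlation at most
$\rho$ in absolute value. Indeed, after centering they are It\^o integrals $\int a\cdot dB_1$
and $\int b\cdot dB_2$, whose covariance is $\pm\E_\pm\int a^{\top}\Delta b\,dt$. Apply this to
each coordinate of $w_1(t)$ and $\Delta w_2(t)$. It follows that
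$\E_\pm[w_1^{\top}\Delta w_2]$ differs from $(\E w_1)^{\top}\Delta(\E w_2)$ by at most
$\rho^2(\E|w_1|^2+\E|w_2|^2)/2$. When we add the two cases of (\ref{eq:pm}), the products of
means cancel, and so
\[
\log\Gamma_\Delta+\log\Gamma_{-\Delta}\ge2S-3\rho^2\mathcal E\ge(2+6\rho^2)S .
\]
This proves (\ref{eq:zero}).

For general $K$, let $Z=(Z_1,Z_2)$ be a centered Gaussian vector with covariance
$\left(\begin{smallmatrix}I/2&K\\K^{\top}&I/2\end{smallmatrix}\right)$. This matrix is
positive semidefinite because $\|K\|\le1/2$. Let $\Gamma^Z$ be defined from the functions
$x\mapsto F_i(Z_i+x/\sqrt2)$. Then $\Gamma_{K+\sigma\Delta}=\E_Z\Gamma^Z_{2\sigma\Delta}$ for
$\sigma\in\{-1,0,1\}$. By Cauchy--Schwarz, (\ref{eq:zero}), and Jensen's inequality,
\[
\sqrt{\Gamma_{K+\Delta}\Gamma_{K-\Delta}}\ge\E_Z\sqrt{\Gamma^Z_{2\Delta}\Gamma^Z_{-2\Delta}}
\ge\E_Z(\Gamma^Z_0)^{1+12\|\Delta\|^2}\ge\Gamma_K^{\,1+12\|\Delta\|^2}.\qedhere
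\]
\end{proof}

Next let $(\Omega_1,\mu_1)$ and $(\Omega_2,\mu_2)$ be finite probability spaces with full
support. In each, fix an orthonormal basis of the functions with mean zero. For a coupling $P$
of $\mu_1$ and $\mu_2$, let $K(P)$ be the matrix of expectations under $P$ of a basis function
on $\Omega_1$ times a basis function on $\Omega_2$. If $P$ has density $D$ with respect to
$\mu_1\otimes\mu_2$, then $K(P)$ represents the operator with kernel $D-1$. In particular,
$\|K(P)\|\le\|D-1\|_2$.

A function $f:\Omega_1^L\to[0,1]$ has an orthogonal expansion $f=\sum_{S\subseteq[L]}f_S$, where
$f_S$ is a linear combination of products of one basis function from each coordinate in $S$.
Put
\[
\Inf_l^{d}(f)=\sum_{S\ni l,\ |S|\le d}\|f_S\|_2^2,
\qquad\mbox{so that}\qquad\sum_l\Inf^d_l(f)\le d .
\]
We need the following consequence of the invariance principle (Mossel, O'Donnell, and
Oleszkiewicz 2010, Theorem 3.20).
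\begin{quote}
For every finite probability space $\Omega$ and $\xi\in(0,1)$ there are $d$ and $\tau_0>0$,
independent of $L$, with this property. Suppose that $f:\Omega^L\to[0,1]$ has
$\Inf_l^d(f)\le\tau_0$ for all $l$. In the polynomial $\sum_S(1-\xi)^{|S|}f_S$, replace the
basis functions of all coordinates by independent standard Gaussians. Then the result is
within $\xi$, in $L^2$, of its truncation to $[0,1]$.
\end{quote}

\begin{lemma}
\label{lem:lists}
For all $\mu_1,\mu_2$ and $\eta\in(0,1)$ there are $d$ and $\tau>0$ such that the following holds
for all $L$ and all $\Lambda\ge2$. For $\sigma\in\{-1,0,1\}$, let $P_\sigma$ be a coupling with
$K(P_\sigma)=K+\sigma\Delta$, where $\|K+\sigma\Delta\|\le1/2$ and
$12\|\Delta\|^2\le1/\Lambda$. Let $f:\Omega_1^L\to[0,1]$ and $g:\Omega_2^L\to[0,1]$ satisfy
$\min(\Inf^d_l(f),\Inf^d_l(g))<\tau$ for every $l$. Then the numbers
$Q_\sigma=\E_{P_\sigma^{\otimes L}}[fg]$ satisfy
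\[
-4Q_{-1}+Q_0-\tfrac14Q_1\le2^{-\Lambda}+\eta .
\]
\end{lemma}

\begin{proof}
Let $\xi=\eta/27$. Take $d$ and $\tau_0$ from the invariance principle, valid for both spaces,
and increase $d$ so that $2^{-d}\le\xi$. Put $\tau=(\xi\tau_0/2d)^2$. Under each of the three
couplings,
\[
\E[fg]=\sum_S\E[f_Sg_S]\qquad\mbox{and}\qquad|\E[f_Sg_S]|\le2^{-|S|}\|f_S\|_2\|g_S\|_2 .
\]
We modify $f$ and $g$ in four steps, none of which depends on $\sigma$.

First, average both functions over the set $H$ of coordinates $l$ at which $\Inf_l^d(f)$ or
$\Inf_l^d(g)$ exceeds $\tau_0$. We have $|H|\le2d/\tau_0$. Averaging deletes the terms with
$S\cap H\ne\emptyset$, so it changes $Q_\sigma$ by at most
\[
2^{-d}+\sum_{l\in H}\sqrt{\Inf^d_l(f)\,\Inf^d_l(g)}\le\xi+|H|\sqrt\tau\le2\xi .
\]
The new functions take values in $[0,1]$ and have $\Inf^d_l\le\tau_0$ for all $l$.

Second, multiply $f_S$ and $g_S$ by $(1-\xi)^{|S|}$. This changes $Q_\sigma$ by at most
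$\max_k2^{-k}\cdot2k\xi=\xi$, the maximum being over integers $k\ge0$.

Third, replace the basis functions by standard Gaussians, with cross-covariance
$K+\sigma\Delta$ in each of the $L$ independent coordinates. This does not change $Q_\sigma$.

Fourth, truncate to $[0,1]$. By the invariance principle, this changes $Q_\sigma$ by at most
$2\xi$.

Call the resulting numbers $Q'_\sigma$, so that $|Q_\sigma-Q'_\sigma|\le5\xi$. A block-diagonal
matrix with equal blocks has the norm of one block, so Lemma~\ref{lem:gauss} applies. If
$Q'_0\ge2^{-\Lambda}$, then
\[
Q'_0\le2(Q'_0)^{1+1/\Lambda}\le2\sqrt{Q'_{-1}Q'_1}\le4Q'_{-1}+\tfrac14Q'_1 .
\]
Hence $-4Q'_{-1}+Q'_0-\frac14Q'_1\le2^{-\Lambda}$ whether or not $Q'_0\ge2^{-\Lambda}$. Returning
to the $Q_\sigma$ costs at most $27\xi=\eta$.
\end{proof}

We now construct the suggestions. Let $T=2^c$, $k_i=q_i-1$, and $A_i=\{0,1,\dots,k_i\}$, where
action $0$ means ``pass.'' Give $A_i$ the distribution that puts mass $8/9$ on $0$ and is uniform
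on the other actions.
\begin{itemize}
\item A \emph{plan for player 1} is a pair $\alpha=(t,a)\in[T]\times A_1$, consisting of a message
and an action. Let $\mu$ be its law when $t$ is uniform and independent of $a$.
\item A \emph{plan for player 2} is a function $\beta:[T]\to A_2$. Let $\nu$ be its law when the
values $\beta(t)$ are independent.
\item The \emph{outcome} of $(\alpha,\beta)$ is the joint action $(a,\beta(t))$.
\end{itemize}
Our reduction matches two positions of player 1 with each position of player 2. So we need to
couple two independent plans $\alpha=(t,a)$ and $\alpha'=(t',a')$ with one plan $\beta$.

\begin{lemma}
\label{lem:gadget}
Let $0<\delta\le1/10$ be rational and let $\Lambda=Tk_1k_2/\delta^2$. For
$\theta\in\{-1,0,1\}^{[k_1]\times[k_2]}$ there are rational couplings $P_\theta$ of
$\mu\otimes\mu$ and $\nu$, depending affinely on $\theta$, such that
\begin{enumerate}
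\item[(i)] for $i,j\ne0$, each of $(\alpha,\beta)$ and $(\alpha',\beta)$ has outcome $(i,j)$ with
probability $\delta(1+\theta_{ij})/(81k_1k_2)$;
\item[(ii)] $\|K(P_\theta)\|\le1/2$; and
\item[(iii)] increasing one entry of $\theta$ by $1$ adds to $K(P_\theta)$ a matrix $\Delta$ with
$12\|\Delta\|^2\le1/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in[k_1]$ and $j\in[k_2]$, let
\[
\varphi_i(a)=\one[a=i]-\frac{\one[a=0]}{8k_1},\qquad
\chi_j(b)=\one[b=j]-\frac{\one[b=0]}{8k_2},\qquad
\iota(a)=\frac98\,\one[a=0].
\]
The first two have mean $0$, with $\|\varphi_i\|_2^2\le1/(8k_1)$ and $\|\chi_j\|_2^2\le1/(8k_2)$.
The third has mean $1$ and $\|\iota\|_2^2=9/8$. The sums $\varphi=\sum_i\varphi_i$ and
$\chi=\sum_j\chi_j$ equal $-1/8$ at $0$ and $1$ elsewhere, and have squared norm $1/8$. Put
\[
H(a,b)=\delta\sum_{i,j}(1+\theta_{ij})\varphi_i(a)\chi_j(b),
\qquad\mbox{so that}\qquad|H(a,b)|\le2\delta\,|\varphi(a)\chi(b)| .
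\]
Abbreviate $\varphi(a)$, $\varphi(a')$, $\chi(\beta(t))$, $\chi(\beta(t'))$ as
$\varphi,\varphi',\chi,\chi'$. Let $\zeta=\chi\chi'$ if $t\ne t'$, and $\zeta=\chi$ if $t=t'$. We
define $P_\theta$ by its density with respect to $\mu\otimes\mu\otimes\nu$:
\[
D=1-\varphi\chi-\varphi'\chi'+\varphi\varphi'\zeta
+H(a,\beta(t))\,\iota(a')+H(a',\beta(t'))\,\iota(a).
\]

Each of the five nonconstant terms averages to $0$ over $\beta$, and also over $(a,a')$. So the
marginals are right. To see that $D\ge0$, suppose first that $a\ne0$ and $\beta(t)\ne0$. Then
$\varphi=\chi=1$ and $\zeta=\chi'$, so the first four terms sum to $0$. The fifth is nonnegative
and the sixth is $0$. The case $a'\ne0$, $\beta(t')\ne0$ is symmetric. In every other case
$|\varphi\chi|$ and $|\varphi'\chi'|$ are at most $1/8$. Then each nonconstant term is at most
$1/8$ in absolute value, and $D>0$.

Averaging $D$ over $\alpha'$ leaves $1-\varphi\chi+H(a,\beta(t))$. This equals
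$\delta(1+\theta_{ij})$ when the outcome is $(i,j)$, an event of probability $1/(81k_1k_2)$ under
$\mu\otimes\nu$. By symmetry, (i) follows.

For (ii), the triangle inequality gives
$\|D-1\|_2\le\frac38+2\cdot2\delta\cdot\frac18\sqrt{9/8}<\frac12$.

For (iii), increasing $\theta_{ij}$ by $1$ adds to $D$ the kernel
\[
\delta\sum_{s\in[T]}\bigl(\one[t=s]\,\varphi_i(a)\,\iota(a')\bigr)\cdot\chi_j(\beta(s))
\]
and its mirror image in $\alpha$ and $\alpha'$. As $s$ varies, the left factors are orthogonal,
with squared norm at most $9/(64Tk_1)$. The right factors are orthogonal, with squared norm at
most $1/(8k_2)$. So this kernel has squared operator norm at most $9/(512\Lambda)$. Adding the
mirror image at most doubles the norm. Thus $12\|\Delta\|^2\le27/(32\Lambda)$.
\end{proof}

We reduce from two-to-one games. An instance is a bipartite multigraph with sides $U$ and $V$, a
rational distribution on its edges, and a two-to-one map $\pi_e:[2L]\to[L]$ for each edge $e$. A
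\emph{labeling} gives each $u\in U$ a label in $[2L]$ and each $v\in V$ a label in $[L]$. It
\emph{satisfies} $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. For every $\eta>0$
there is an $L$ for which it is NP-hard to distinguish instances where some labeling satisfies
edges of weight at least $1-\eta$ from instances where none satisfies more than $\eta$ (Dinur,
Khot, Kindler, Minzer, and Safra 2018; Khot, Minzer, and Safra 2023). We call these
\emph{positive} and \emph{negative} instances.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\eps_0=1/50000$ and $\gamma=1/(2\cdot10^8)$. Let $\delta=5000\eps$, and take $\Lambda$ and
$P_\theta$ from Lemma~\ref{lem:gadget}. Then $\Lambda\ge100$. Since $k_1k_2\ge q_1q_2/4$, we also
have $C\le\Lambda/2$. Take $d$ and $\tau$ from Lemma~\ref{lem:lists}, for the measures
$\mu\otimes\mu$ and $\nu$ and the error $\eta_1=\delta/(1000\cdot2^Ck_1k_2)$. Let
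$R=2^Ck_1k_2\cdot4d/\tau$. Finally, choose $\eta>0$ so small that
\[
\eta R^2<\delta/2000\qquad\mbox{and}\qquad(1-\eta)\delta/486-4\eta\ge\delta/500 .
\]
This determines $L$. Given a two-to-one instance, build the following game.
\begin{itemize}
\item Nature draws an edge $e=(u,v)$ and, independently, a uniformly random $\theta$. For each
$l\in[L]$, with $\pi_e^{-1}(l)=\{h,h'\}$, it draws $(\alpha_h,\alpha_{h'},\beta_l)$ independently
from $P_\theta$. The world consists of all these choices.
\item Player 1 observes $(u,\alpha_1,\dots,\alpha_{2L})$. Player 2 observes
$(v,\beta_1,\dots,\beta_L)$.
\item If either player passes, the \emph{score} is $0$. Otherwise the score of $(i,j)$ is $-4$,
$1$, or $-1/4$, according as $\theta_{ij}$ is $-1$, $0$, or $1$. The payoff is
$(\mbox{score}+4)/5$.
\end{itemize}
There are constantly many worlds for each edge, so the game can be built in polynomial time. Let
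$r=(4+\delta/500)/5$.

Suppose the instance is positive, and fix a labeling that shows it. Each player looks at the plan
in the position given by the label of his vertex. Player 1, with plan $(t,a)$, sends $t$ in $c$
bits and plays $a$. Player 2, with plan $\beta$, plays $\beta(t)$. By Lemma~\ref{lem:gadget}(i),
the expected score on a satisfied edge is
\[
\frac{\delta}{81}\cdot\frac13\Bigl(-4\cdot0+1\cdot1-\frac14\cdot2\Bigr)=\frac{\delta}{486}.
\]
On other edges it is at least $-4$. By the choice of $\eta$, we get $\val_c\ge r$.

Now suppose the instance is negative, and fix a protocol of length $C$. By the rectangle property,
the indicator that play reaches leaf $z$ and the actions are $(i,j)\in[k_1]\times[k_2]$ has the
form
\[
f_{u,z,i}(\alpha_1,\dots,\alpha_{2L})\,g_{v,z,j}(\beta_1,\dots,\beta_L),
\]
with both factors in $\{0,1\}$. Computing influences under $\mu^{\otimes2L}$ and
$\nu^{\otimes L}$, define
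\begin{align*}
\mathrm{List}(u)&=\{h:\Inf^{2d}_h(f_{u,z,i})\ge\tau/2\mbox{ for some }z,i\},\\
\mathrm{List}(v)&=\{l:\Inf^{d}_l(g_{v,z,j})\ge\tau\mbox{ for some }z,j\}.
\end{align*}
Each list has at most $R$ members. Call $e=(u,v)$ \emph{matched} if $\pi_e(\mathrm{List}(u))$ meets
$\mathrm{List}(v)$. If every vertex with a nonempty list takes a random label from it, each matched
edge is satisfied with probability at least $1/R^2$. So the matched edges have weight at most
$\eta R^2<\delta/2000$. The score on them is at most $1$.

Fix an edge $e=(u,v)$ that is not matched. Group the $2L$ arguments of $f_{u,z,i}$ into $L$ pairs
according to $\pi_e$. After grouping, $\Inf^d_l$ is at most the sum of the two original values
$\Inf^{2d}_h$ with $\pi_e(h)=l$. Hence no $l$ has $\Inf^d_l\ge\tau$ for both $f_{u,z,i}$ and
$g_{v,z,j}$.

Fix also $z$, $i$, $j$, and every entry of $\theta$ except $\theta_{ij}$. By
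Lemma~\ref{lem:gadget}, the three remaining couplings satisfy the hypotheses of
Lemma~\ref{lem:lists}. The event of reaching $z$ and playing $(i,j)$ therefore contributes
\[
\tfrac13\bigl(-4Q_{-1}+Q_0-\tfrac14Q_1\bigr)\le\tfrac13(2^{-\Lambda}+\eta_1)
\]
to the conditional expected score. Average over the other entries of $\theta$, and sum over $z$,
$i$, and $j$. Since $k_1k_2\le\delta^2\Lambda$, $C\le\Lambda/2$, and $\Lambda\ge100$, the expected
score on $e$ is at most
\[
\tfrac13\,2^Ck_1k_2(2^{-\Lambda}+\eta_1)
\le\tfrac13\,\delta^2\Lambda2^{-\Lambda/2}+\frac{\delta}{3000}\le\frac{\delta}{2000}.
\]
The overall expected score is thus less than $\delta/1000$. So
$\val_C<r-\delta/5000=r-\eps$.
\end{proof}

One variant of the model is worth noting. Suppose the team makes a single decision, from a set of
any size, and that this decision must be a function of the conversation. For fixed $c\ge2$ and
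$\eps\le\eps_0$, the threshold is then $\Theta(2^c/\eps^2)$. For the upper bound, try all ways of
labeling the $2^c$ leaves by decisions, and omit the last two levels of the tree in
Section~\ref{sec:threshold}. For the lower bound, apply part (b) with $q_1=q_2=2$ and $c-2$ in
place of $c$. Treat the joint action as the decision; announcing it takes two bits.

\section{The Results for Many Actions and Many Players}
\label{sec:many}

Theorem~\ref{thm:main} holds the action sets fixed. If they may grow with the game, there is
essentially nothing better than having one player say what he saw.

\begin{theorem}
\label{thm:actions}
Consider two-player games whose action sets are part of the input.
\begin{enumerate}
\item[(a)] A protocol of length $\lceil\log_2|O_1|\rceil$ with payoff at least $\val_0(G)$ can be
computed in polynomial time.
\item[(b)] For every fixed $\eta\in(0,1)$ it is NP-hard, given $k$ and a game with
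$O_1=O_2=\{0,1\}^k$, to distinguish $\val_0(G)=1$ from $\val_{\lfloor(1-\eta)k\rfloor}(G)\le\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), player 1 announces his observation $x$. For each $x$ separately, choose the action of
player 1 that is best given that player 2, knowing both observations, responds optimally.
Conditional on each $x$, this does at least as well as any joint strategy.

For (b), let $\delta=\eta/10$. We use two known results. First, by the PCP theorem (Arora et al.\
1998) and parallel repetition (Raz 1998), there is an alphabet $\Sigma$ for which the following is
NP-hard. Given a bipartite graph with sides $U$ and $V$ and a constraint on each edge, decide whether
some labeling by $\Sigma$ satisfies all the edges or none satisfies more than a fraction $\delta$.

Second, for fixed $\rho,\xi>0$ and large $k$, Zuckerman (2007) constructs an efficient map
$\{0,1\}^k\times[D]\to\{0,1\}^m$, with $D=O(k)$ and $m\ge\rho k/2$, that has this property. For every
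$X\subseteq\{0,1\}^k$ with $|X|\ge2^{\rho k}$, the image of the uniform distribution on $X\times[D]$
is within $\xi$ of uniform in total variation.

Let $\lambda_1$ and $\lambda_2$ be the laws of the two ends of a random edge. Call $X$ \emph{large} if
$|X|\ge2^{\eta k/2}$. Take $k$ to be a sufficiently large multiple of the logarithm of the instance
size, so that in particular $2^{-\eta k/2}\le\delta$. Compose Zuckerman's map with a map that carries
the uniform distribution on $\{0,1\}^m$ close to $\lambda_1$. We obtain
$E_1:\{0,1\}^k\times[D]\to U$ such that, for every large $X$, the law $p_X$ of $E_1$ on $X\times[D]$
is within $\delta^2$ of $\lambda_1$. Construct $E_2$ for $V$ and $\lambda_2$ in the same way.

Nature draws an edge $(u,v)$, a uniform $(x,s)\in E_1^{-1}(u)$, and a uniform
$(y,s')\in E_2^{-1}(v)$. Player 1 sees $x$ and player 2 sees $y$. Each chooses a string in $\Sigma^D$.
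The payoff is $1$ if entry $s$ of the first string and entry $s'$ of the second satisfy the edge, and
$0$ otherwise. If $u$ or $v$ has no preimage, the observations are arbitrary and the payoff is always
$1$. The game has polynomial size because $D=O(k)$. Given a labeling that satisfies all the edges,
player 1 lists the labels of $E_1(x,1),\dots,E_1(x,D)$, and player 2 does likewise. Then $\val_0=1$.

Now suppose that no labeling satisfies more than a fraction $\delta$. A protocol of length at most
$(1-\eta)k$ partitions $\{0,1\}^k\times\{0,1\}^k$ into rectangles, one for each leaf. Those with a side
that is not large cover a fraction at most $2^{(1-\eta)k}2^{\eta k/2-k}\le\delta$. Fix a rectangle
$X\times Y$ with both sides large, and let $p=p_{\{0,1\}^k}$.

Call $u$ \emph{good} if $p_X(u)\ge(1-\delta)\lambda_1(u)$ and $p(u)\le(1+\delta)\lambda_1(u)$. The other
vertices have $\lambda_1$-weight at most $2\delta$. For good $u$ of positive weight,
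\[
\Pr[x\in X\mid u]=\frac{|X|}{2^k}\cdot\frac{p_X(u)}{p(u)}\ge(1-2\delta)\frac{|X|}{2^k}.
\]
Define good vertices of $V$ in the same way. Label each $u$ independently by drawing $(x,s)$ uniformly
from $E_1^{-1}(u)\cap(X\times[D])$, when this set is nonempty, and reading entry $s$ of player 1's
action on $x$ at this leaf. Do the same for $V$. Given the edge and the leaf, the two entries that
determine the payoff are distributed as these labels.

With probability at least $1-5\delta$, a random edge has two good ends and is violated by this
labeling. So the probability of reaching the leaf and getting $0$ is at least
$(1-2\delta)^2(1-5\delta)|X||Y|/4^k$. Summing over these rectangles, the probability of getting $0$ is
at least $1-10\delta=1-\eta$.
\end{proof}

We turn to $n\ge2$ players. Fix their action sets and a finite set $\mathcal F$ of rational
\emph{tables} $F:A_1\times\dots\times A_n\to[0,1]$. An \emph{$\mathcal F$-game} is one in which
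$\pay(w,\cdot)\in\mathcal F$ for every world $w$. A table is \emph{pairwise} if it is a sum of real
functions that each depend on the actions of at most two players.

\begin{theorem}
\label{thm:players}
\mbox{}
\begin{enumerate}
\item[(a)] If every table in $\mathcal F$ is pairwise, then for every $\eps>0$ there are a constant $C$
and a polynomial-time algorithm that, given an $\mathcal F$-game $G$, computes a protocol of length $C$
with shared coins and payoff at least $\val_0(G)-\eps$.
\item[(b)] If $\mathcal F$ contains both $F$ and $1-F$ for some $F$ that is not pairwise, then there is
an $\eps>0$ such that, for every constant $C$, it is NP-hard to distinguish $\mathcal F$-games with
$\val_0\ge1/2+2\eps$ from those with $\val_C<1/2+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), introduce a vector $z_{i,o,a}$ of length at most $1$ for each player $i$, observation $o$, and
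action $a$. For each observation profile $\vec o$ that occurs, introduce a distribution $p_{\vec o}$ on
joint actions. For $i\ne j$, require the probability under $p_{\vec o}$ that $i$ plays $a$ and $j$ plays
$b$ to equal $\langle z_{i,o_i,a},z_{j,o_j,b}\rangle$. Maximizing the expected payoff under the
$p_{\vec o}$ is a semidefinite program, and its value is at least $\val_0(G)$. Solve it to a small
accuracy $\delta$.

Each player announces, for each of the vectors belonging to his observation, its length to within
$\delta$ and the signs of its inner products with $m$ shared Gaussian vectors. Two nonzero vectors at
angle $\omega$ get different signs with probability $\omega/\pi$. So for some $m$ depending only on
$\delta$ and the action sets, with probability $1-\delta$ these announcements give all the two-player
marginals of $p_{\vec o}$ to within $O(\delta)$.

By linear programming, player 1 finds a distribution whose two-player marginals are closest to the
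estimates. He samples a joint action from it and announces it. When the estimates are accurate, these
marginals are within $O(\delta)$ of those of $p_{\vec o}$, and so is the expectation of every table in
$\mathcal F$. The implied constants depend only on $\mathcal F$, so a small enough $\delta$ proves (a).

For (b), fix a base action for each player. For $R\subseteq[n]$, let $\vec a_R$ agree with $\vec a$ on
$R$ and use the base actions elsewhere. Then $F=\sum_SF_S$, where
$F_S(\vec a)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}F(\vec a_R)$ depends only on the players in $S$.
Since $F$ is not pairwise, some $F_S$ with $|S|\ge3$ is nonzero. It is a signed sum of mixed differences
of $F$ in three of its coordinates, say $1,2,3$, so one such difference is nonzero. Thus there are
actions $a_m(1),a_m(-1)$ for $m=1,2,3$, and fixed actions for the other players, such that
\[
h=\E_{z\in\{\pm1\}^3}\bigl[z_1z_2z_3\,F(a_1(z_1),a_2(z_2),a_3(z_3),\dots)\bigr]\ne0 .
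\]
Exchanging $F$ and $1-F$ if necessary, assume $h>0$. Let $\eps=h/4$.

Consider systems of equations $x_ix_jx_k=s$ over $\{\pm1\}$, each in three distinct variables. For every
$\eta>0$, it is NP-hard to distinguish systems in which a fraction $1-\eta$ can be satisfied from those
in which at most $1/2+\eta$ can (H\aa stad 2001). Given a system, nature draws an equation, a random
ordering $(i_1,i_2,i_3)$ of its variables, and uniform signs $r_1,r_2,r_3$. Player $m\le3$ observes
$(i_m,r_m)$, and the others observe nothing. With $\sigma=sr_1r_2r_3$, the table is
$\frac12+\sigma(F-\frac12)$, which is $F$ or $1-F$.

If $x$ satisfies a fraction $1-\eta$ of the equations, let player $m\le3$ play $a_m(r_mx_{i_m})$, and let
the others play their fixed actions. The expected payoff is
$\frac12+h\,\E[sx_{i_1}x_{i_2}x_{i_3}]\ge\frac12+h(1-2\eta)$. This is at least $\frac12+2\eps$ for
$\eta\le1/4$.

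In the other case, consider the symmetric trilinear form
$B(f_1,f_2,f_3)=\E[s\,f_1(i_1)f_2(i_2)f_3(i_3)]$. For $f$ with values $\pm1$ we have $B(f,f,f)\le2\eta$.
Since $B(f,f,f)$ is odd and multilinear in the values of $f$, it follows that $|B(f,f,f)|\le2\eta$
whenever $|f|\le1$. For uniform signs $e_1,e_2,e_3$, put $f_e=(e_1f_1+e_2f_2+e_3f_3)/3$. Then
\[
B(f_1,f_2,f_3)=\tfrac{27}{6}\,\E_e[e_1e_2e_3B(f_e,f_e,f_e)],
\]
so $|B(f_1,f_2,f_3)|\le9\eta$ whenever all $|f_m|\le1$.

In a protocol of length $C$, the indicator of a given leaf and joint action is a product
$\prod_{m\le3}g_m(i_m,r_m)$ with factors in $\{0,1\}$. The expectation of $\sigma$ times this indicator is
$B(f_1,f_2,f_3)$, where $f_m(i)=\E_r[r\,g_m(i,r)]$. Hence
$\val_C\le\frac12+9\eta\,2^C\prod_i|A_i|$. This is less than $\frac12+\eps$ when $\eta$ is small enough.
\end{proof}

\section{Conclusion}
\label{sec:con}

For two players with fixed action sets and payoffs in $[0,1]$, order $q_1q_2/\eps^2$ bits of talk let a
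polynomial-time designer come within a fixed small $\eps$ of the optimal silent payoff. Unless
$\mathrm{P}=\mathrm{NP}$, a small constant fraction of that number does not.

For applications like Free Flight, this identifies which features of a game are expensive. As long as the
game is given explicitly, a large space of instrument readings costs no extra communication. What costs
communication is a large menu of maneuvers, a demand for precision, and any payoff term that involves
three aircraft in an essential way. A fixed group of aircraft with few maneuvers, whose costs come from
conflicts between pairs, falls on the tractable side.

Some questions remain. The two constants in Theorem~\ref{thm:main} are far apart. Its lower bound treats
$c$, $q_1$, $q_2$, and $\eps$ as constants, and we do not know how fast they may vary with the size of the
game. For three or more players, we have determined neither the best length in
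Theorem~\ref{thm:players}(a) nor how fast the length must grow in the situation of
Theorem~\ref{thm:players}(b).

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy (1998). Proof verification and the
hardness of approximation problems. \emph{Journal of the ACM 45}(3), 501--555.

\item Bedaywi, M., S. Emmons, N. Haghtalab, and S. Russell (2026). Computationally efficient
collaborative communication via regularity-based coarsening. arXiv:2608.05327.

\item Bou\'e, M. and P. Dupuis (1998). A variational representation for certain functionals of Brownian
motion. \emph{Annals of Probability 26}(4), 1641--1659.

\item Canonne, C. L., V. Guruswami, R. Meka, and M. Sudan (2017). Communication with imperfectly shared
randomness. \emph{IEEE Transactions on Information Theory 63}(10), 6799--6818.

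\item Chakrabarti, A. and O. Regev (2012). An optimal lower bound on the communication complexity of
Gap-Hamming-Distance. \emph{SIAM Journal on Computing 41}(5), 1299--1317.

\item Chu, F. and J. Y. Halpern (2001). On the NP-completeness of finding an optimal strategy in games
with common payoffs. \emph{International Journal of Game Theory 30}(1), 99--106.

\item Degorre, J., M. Kaplan, S. Laplante, and J. Roland (2011). The communication complexity of
non-signaling distributions. \emph{Quantum Information and Computation 11}, 649--676.

\item Dinur, I., S. Khot, G. Kindler, D. Minzer, and M. Safra (2018). Towards a proof of the 2-to-1 games
conjecture? In \emph{Proc.\ 50th STOC}, pp.\ 376--389.

\item H\aa stad, J. (2001). Some optimal inapproximability results. \emph{Journal of the ACM 48}(4),
798--859.

\item Khot, S., G. Kindler, E. Mossel, and R. O'Donnell (2007). Optimal inapproximability results for
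MAX-CUT and other 2-variable CSPs? \emph{SIAM Journal on Computing 37}(1), 319--357.

\item Khot, S., D. Minzer, and M. Safra (2023). Pseudorandom sets in Grassmann graph have near-perfect
expansion. \emph{Annals of Mathematics 198}(1), 1--92.

\item Kremer, I., N. Nisan, and D. Ron (1999). On randomized one-round communication complexity.
\emph{Computational Complexity 8}(1), 21--49.

\item Lehec, J. (2013). Representation formula for the entropy and functional inequalities.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 49}(3), 885--899.

\item Moshkovitz, D. (2014). Parallel repetition from fortification. In \emph{Proc.\ 55th FOCS},
pp.\ 414--423.

\item Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010). Noise stability of functions with low
influences: invariance and optimality. \emph{Annals of Mathematics 171}(1), 295--341.

\item Papadimitriou, C. H. and J. N. Tsitsiklis (1982). On the complexity of designing distributed
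protocols. \emph{Information and Control 53}(3), 211--218.

\item Raz, R. (1998). A parallel repetition theorem. \emph{SIAM Journal on Computing 27}(3), 763--803.

\item Regev, O. and B. Toner (2009). Simulating quantum correlations with finite communication.
\emph{SIAM Journal on Computing 39}(4), 1562--1580.

\item Shi, Y. and Y. Zhu (2008). Tensor norms and the classical communication complexity of nonlocal
quantum measurement. \emph{SIAM Journal on Computing 38}(3), 753--766.

\item Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and
Chromatic Number. \emph{Theory of Computing 3}, 103--128.

\end{list}

\end{document}
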